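# Breaking Ties Slowly: Worst-Case Convergence of the Local DA Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Research designs based on school matching estimate assignment probabilities from the cutoffs set by deferred acceptance. This paper finds the worst-case rate at which the local propensity score of Abdulkadiroğlu, Angrist, Narita, and Pathak can be estimated. There are $N$ independently sampled applicants, $S$ schools, and $V$ tie-breakers, with $2\le V\le S$ and densities bounded above and away from zero. Let $F_j$ be the $V$-step Fibonacci numbers. If market-clearing cutoffs are unique, the estimated score approaches the large-market score at rate $N^{-1/(2F_{S+1})}$ or better. An explicit market converges exactly this slowly. The number of applicants needed for a fixed accuracy can therefore be doubly exponential in $S$, even with one lottery and one exam. Under a rich support condition, this rate is minimax. The minimax rate for the finite-market score, with errors weighted by cell probability, is then $N^{-1/(2F_S)}$. The existing plug-in estimator attains both.

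## 1 Introduction

School districts that assign seats by deferred acceptance (DA) run experiments as a by-product. To analyze them, a researcher needs each applicant's probability of assignment. Abdulkadiroğlu, Angrist, Narita, and Pathak (2021), hereafter AANP, derive this probability for matches that combine lotteries with test scores and other non-lottery tie-breakers, extending their 2017 analysis of lotteries. Their *local DA propensity score* is a formula in the cutoffs of a market with a continuum of applicants. It is estimated by plugging in realized cutoffs. AANP's Theorem 2 states that the estimate is consistent, without a rate.

Cutoffs resemble sample quantiles, so one might hope to upgrade consistency to root-$N$ consistency. This paper shows how far any upgrade can go. For a match with $V$ tie-breakers, define

$$F_1=1,\qquad F_{j+1}=F_j+F_{j-1}+\dots+F_{j-V+1}\quad(j\ge1),$$

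where terms with nonpositive index are zero. Suppose tie-breaker densities are bounded above and away from zero, and the large market has unique clearing cutoffs. With $S$ schools, the expected distance between the estimated and large-market scores is then $O(N^{-1/(2F_{S+1})})$. For every $2\le V\le S$, this exponent is attained in a market that has no priorities, has uniform tie-breakers, and meets AANP's assumptions.

A single tie-breaker gives the familiar $N^{-1/2}$. Two tie-breakers bring in the ordinary Fibonacci numbers, and school-specific tie-breakers give $N^{-2^{-S}}$. In the example with twenty schools, one lottery, and one exam, the estimated score is off by more than 0.1 with probability at least 0.48 at every market size from $10^{32}$ to $10^{2000}$.

A different estimator would not help. Over markets satisfying a rich support condition, AANP's plug-in estimator is minimax rate-optimal. The same holds, with errors weighted by cell probability, for the *finite-market* score that holds sampled types fixed. That target is easier by exactly one school: its rate is $N^{-1/(2F_S)}$. The lower bound here is special to general tie-breaking. With lotteries alone, the finite-market score can be found by redrawing them. A single exam with an unknown distribution removes that option.

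Earlier rates rest on added structure. Root-$N$ theory for cutoffs uses conditions that make the Jacobian of demand invertible (Azevedo and Leshno, 2016; Agarwal and Somaini, 2018; Munro, 2026). Chen (2023) assumes root-$N$ cutoffs and motivates this by uniqueness of the large-market stable matching, which the example here shows is not enough. Vijaykumar (2021) finds that cutoffs under random serial dictatorship concentrate once $N\gg S\log S$, and Schwartz and Song (2022) obtain concentration when schools rank applicants similarly. Grigoryan (forthcoming) gives conditions for convergence to the continuum. I know of no earlier sharp exponent, or doubly exponential lower bound, for DA with several tie-breakers.

The argument borrows three ideas. Ashlagi, Kanoria, and Leshno (2017) show that a slight shortage can transform a balanced market, and Ashlagi and Nikzad (2020) connect this to multiple tie-breaking. Repeated multiplication is a known source of extreme sensitivity in other systems of equations and inequalities (Sturm, 2000; Etessami and Yannakakis, 2009). Finally, the upper bound quantifies the substitution arguments behind the uniqueness results of Berry, Gandhi, and Haile (2013) and Azevedo and Leshno (2016).

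Section 2 sets out the model and Section 3 presents the example. Section 4 gives the matching upper bound, the minimax rates, and a consequence for treatment effects. Proofs appear in the appendix.

## 2 Using Realized Cutoffs to Estimate Assignment Risk

Schools are indexed by $s=1,\dots,S$, and $0$ is the outside option. An applicant's *type* $\theta$ is an ordered list of schools, with a priority $\rho_{\theta s}\in\{1,\dots,K\}$ at each. She also has tie-breakers $R\in[0,1]^V$, where $V\le S$. School $s$ uses tie-breaker $v(s)$, and $S_v$ is the set of schools using $v$. Lottery tie-breakers are uniform and independent of one another and of everything else. The others, used at *screened* schools, have an unknown distribution.

**Assumption 1.** For some $\alpha\in(0,1)$, every type in the population has share at least $\alpha$, and the density of $R$ given type lies in $[\alpha,1/\alpha]$.

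An applicant's *position* at $s$ is $\rho_{\theta s}+R_{v(s)}$. Given cutoffs $\xi\in[1,K+1]^S$, she *qualifies* at $s$ if her position is at most $\xi_s$. She *demands* the first listed school at which she qualifies, or $0$ if there is none. Let $d_s(\xi)$ be the population share demanding $s$. Cutoffs *clear* the market with capacities $q$ if, for every school,

$$d_s(\xi)\le q_s,\quad\text{with equality when }\xi_s<K+1. \tag{1}$$

Clearing cutoffs exist, and DA finds one such vector (Azevedo and Leshno, 2016).

A finite market has $N$ independent draws from the population and $Nq^N_s=\lfloor Nq_s\rfloor$ seats at $s$. Its DA cutoff $\hat\xi_s$ is the position of the last applicant seated if $s$ fills, and $K+1$ otherwise. A school without seats has cutoff 1. Everyone receives what she demands at $\hat\xi$, and (1) holds with sample demand $\hat d$ and capacities $q^N$.

At each listed screened school, AANP classify an applicant as always, never, or conditionally seated ($\mathsf a,\mathsf n,\mathsf c$). The last means that she has marginal priority and lies within a bandwidth $\delta$ of the cutoff. Let $T$ collect these statuses. For a listed school, their formula can be written

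$$\Psi_s(\theta,T;\xi)=\omega_s(\theta,T)\,\Lambda_s(\theta;\xi).$$

The factor $\omega_s$ is zero if the status is $\mathsf n$ at $s$ or $\mathsf a$ at a preferred screened school. Otherwise it has a factor $1/2$ for each screened tie-breaker with status $\mathsf c$ at a preferred school, and another if the status at $s$ is $\mathsf c$. The factor $\Lambda_s$ is the probability of failing at every preferred lottery school and, if $s$ uses a lottery, qualifying at $s$. In the maximum norm,

$$|\Psi_s(\theta,T;\xi)-\Psi_s(\theta,T;\xi')|\le S\|\xi-\xi'\|. \tag{2}$$

The *large-market score* $\psi$ is $\Psi$ evaluated at the population DA cutoffs. The *estimated score* $\hat\psi$ is $\Psi$ evaluated at $\hat\xi$. The bandwidth determines an applicant's cell $(\theta,T)$ but not the score in that cell, so no bandwidth condition is needed below.

## 3 From a Small Shortage to a Large Change in Risk

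### 3.1 The Ladder Market

Let $2\le V\le S$. The *ladder market* has $K=1$ and independent uniform tie-breakers, used in rotation: $v(s)\equiv s\pmod V$. Tie-breaker 1 is a lottery, and the rest may be of either kind.

- For $s=1,\dots,S$, type $s$ ranks school $s$ first and then all other schools in increasing order.
- Each of these types has share $m=1/(2S)$, and each school has capacity $m$.
- The remaining half of the population, type 0, prefers the outside option.

In the large market everyone gets her first choice, and every tie-breaker cutoff is 1. AANP's Assumptions 1–3 (smoothness, cutoffs distinct unless equal to 1, and rich support) all hold. Clearing cutoffs are unique by Lemma 4 below. The score of type 1 at school 1 is $\psi_1(1,T)=1$.

About half the time, a sample has a small seat shortage, typically a share of order $N^{-1/2}$. Here is the intuition for what follows. Let $x_s=2-\hat\xi_s$ be the rejection rate at $s$. An applicant moves beyond schools $1,\dots,j$ only by failing at all of them. The last $V$ of these use independent tie-breakers, so this has probability at most $x_jx_{j-1}\cdots x_{j-V+1}$. That trickle is what forces rejections at school $j+1$. Thus $x_j$ is of order $x_1^{F_j}$, and the share rejected everywhere is of order $x_1^{F_{S+1}}$. DA cannot stop until this share absorbs the shortage.

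### 3.2 DA Meets Fibonacci

**Theorem 1 (Slow Convergence).** *In the ladder market, for every $N\ge(6S)^{15}$, with probability at least $0.48$,*

$$\psi_1(1,T)-\hat\psi_1(1,T)>\tfrac18\,N^{-1/(2F_{S+1})}\quad\text{for all }T.$$

In particular, an error above $1/16$ remains this likely for all $N$ from $(6S)^{15}$ to $4^{F_{S+1}}$. Table 1 shows how the exponent grows.

*Table 1. Values of $2F_{S+1}$*

| | $V=1$ | $V=2$ | $V=3$ | $V=S$ |
|---|---|---|---|---|
| $S=5$ | 2 | 16 | 26 | 32 |
| $S=10$ | 2 | 178 | 548 | 1,024 |
| $S=20$ | 2 | 21,892 | 242,830 | 1,048,576 |

The example does not depend on a lack of oversubscription. The proof is unchanged if type 0 applicants submit arbitrary lists and have lower priority than everyone else.

## 4 The Limits of Score Estimation

### 4.1 A Matching Upper Bound

Among markets with unique cutoffs, the ladder has the worst exponent.

**Theorem 2 (The Worst-Case Rate).** *Suppose Assumption 1 holds and the large market has a unique clearing vector $\xi$. For a constant $C$ depending on the market, and all $N$,*

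$$E\|\hat\xi-\xi\|+E\max_{s,\theta,T}|\hat\psi_s(\theta,T)-\psi_s(\theta,T)|\le C\,N^{-1/(2F_{S+1})}.$$

The theorem allows arbitrary lists and priorities, dependence among screened tie-breakers, and $V=1$.

Uniqueness cannot simply be dropped. Take two lottery schools of capacity $2/5$ and five equally common types. One type lists nothing. For each school $s$, one type lists only $s$ and has priority 1 there. Another lists $s$ first with priority 2, followed by the other school with priority 1. Large-market DA gives everyone her first choice. With probability tending to $1/2$, however, a sample has too few seats. Someone is then rejected at priority 1, and the priority 2 applicants to that school have estimated score 0 instead of 1. So the cutoff convergence in AANP's Lemma 3 needs more than their Assumptions 1–3.

### 4.2 Key Assumption and Minimax Theorem

A support condition makes the bound uniform across markets.

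**Assumption 2.** For each school $s$ and priority level $\rho$, some type ranks $s$ first, has priority $\rho$ there, and has the lowest priority at its other listed schools.

Without priorities, this says only that each school is someone's first choice, as in AANP's rich support condition. With priorities it is stronger than theirs. Together with Assumption 1, it implies unique cutoffs. Let $\mathcal M$ be the class of markets with $S$ schools, $V$ tie-breakers, at most $K$ priority levels, and any capacities, that satisfy both assumptions for a given $\alpha$.

AANP's Theorem 2 concerns the *finite-market score*

$$\psi_{Ns}(\theta,T)=\lim_{\delta\to0}E_N[D_i(s)\mid\theta_i=\theta,\ T_i(\delta)=T].$$

Here $D_i(s)$ indicates assignment to $s$, $E_N$ redraws tie-breakers holding sampled types fixed, and $T_i(\delta)$ uses realized cutoffs. Let $w_N(\theta,T)$ be the limit as $\delta\to0$ of the probability under $E_N$ that a type $\theta$ applicant has statuses $T$. For an estimator $\tilde\psi$, which may use the sample and the rules and capacities of the match, define

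$$\mathrm{Risk}(\tilde\psi)=E\max_{s,\theta,T}|\tilde\psi_s-\psi_s|,\qquad 
\mathrm{Risk}^{\rm fin}(\tilde\psi)=E\max_{s,\theta,T}w_N\,|\tilde\psi_s-\psi_{Ns}|.$$

The second maximum omits unsampled types and cells of weight zero. Because of the weights, its upper bound says little about rare cells, including those of applicants exactly at a cutoff. Its lower bound applies equally to unweighted error.

**Theorem 3 (Minimax Rates).** *Fix $2\le V\le S$, $K\ge1$, and $0<\alpha\le1/(96S)$. As $N\to\infty$,*

$$\inf_{\tilde\psi}\sup_{\mathcal M}\mathrm{Risk}(\tilde\psi)\asymp N^{-1/(2F_{S+1})},\qquad
\inf_{\tilde\psi}\sup_{\mathcal M}\mathrm{Risk}^{\rm fin}(\tilde\psi)\asymp N^{-1/(2F_S)}.$$

*The plug-in estimator $\hat\psi$ attains both rates.*

Holding types fixed removes the random shortage that drives Theorem 1. The second lower bound restores it by using one school as an exam school, whose rejected applicants feed a ladder of $S-1$ schools. The same construction limits AANP's Theorem 2 in a single fixed market.

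**Proposition 1.** *For $2\le V\le S$, there are a market satisfying AANP's assumptions and Assumptions 1–2, and a constant $c>0$, with the following property. For all large $N$ and any target $\psi^*_N$ that is a function of the sampled types, including the finite-market score,*

$$P\big(|\hat\psi_1(1,T)-\psi_N^*|\ge N^{-1/(2F_S)}\big)\ge c.$$

### 4.3 Treatment Effect Estimation

Under AANP's constant-effects model, the causal parameter does not depend on cutoffs, and these lower bounds do not apply to it. Matters differ when effects $\beta_\theta$ vary with type. Consider a lottery match with full compliance, and let $\psi_A$ be the score for a set of treated schools. The large-market estimand of a score-controlled regression is

$$\beta=\frac{E[\psi_A(1-\psi_A)\beta_\theta]}{E[\psi_A(1-\psi_A)]}.$$

**Corollary 1.** *Take $S,V,\alpha$ as in Theorem 3. Consider markets with $S+1$ schools and $V$ lotteries that satisfy Assumptions 1–2, with outcomes in $[0,1]$ and $E[\psi_A(1-\psi_A)]\ge1/16$. For some $c>0$ and all large $N$, every estimator of $\beta$ has worst-case expected absolute error at least $cN^{-1/(2F_{S+1})}$.*

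## 5 Summary and Next Steps

With several tie-breakers, the error in estimated assignment risk can vanish extraordinarily slowly. Under bounded densities and unique cutoffs, a Fibonacci recursion gives the exact worst-case exponent. Under Assumption 2, no estimator improves on the worst-case rate of AANP's.

These are worst-case statements. The examples balance seats and demand exactly, and nothing here suggests that New York's match behaves like them. They show that root-$N$ claims for the score require a condition beyond smoothness, rich support, and uniqueness. Two questions remain. The ladder uses complete lists, so the sharp exponent under a cap on list length is open. It would also be useful to have confidence intervals for the score that are valid throughout $\mathcal M$ and short in well-conditioned markets.

## References

Abdulkadiroğlu, A., J. D. Angrist, Y. Narita, and P. A. Pathak (2017): "Research Design Meets Market Design: Using Centralized Assignment for Impact Evaluation," *Econometrica*, 85.

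——— (2021): "Breaking Ties: Regression Discontinuity Design Meets Market Design," arXiv:2101.01093. Numbered results refer to this version.

Agarwal, N. and P. Somaini (2018): "Demand Analysis Using Strategic Reports," *Econometrica*, 86.

Ashlagi, I., Y. Kanoria, and J. Leshno (2017): "Unbalanced Random Matching Markets," *Journal of Political Economy*, 125.

Ashlagi, I. and A. Nikzad (2020): "What Matters in School Choice Tie-Breaking?" *Journal of Economic Theory*, 190.

Azevedo, E. and J. Leshno (2016): "A Supply and Demand Framework for Two-Sided Matching Markets," *Journal of Political Economy*, 124.

Berry, S., A. Gandhi, and P. Haile (2013): "Connected Substitutes and Invertibility of Demand," *Econometrica*, 81.

Chen, J. (2023): "Nonparametric Treatment Effect Identification in School Choice," arXiv:2112.03872, October 2023 version.

Etessami, K. and M. Yannakakis (2009): "Recursive Markov Chains, Stochastic Grammars, and Monotone Systems of Nonlinear Equations," *Journal of the ACM*, 56.

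Grigoryan, A. (forthcoming): "A Continuum Model as a Limit of Large Finite Matching Markets," *Theoretical Economics*.

Kiefer, J. (1961): "On Large Deviations of the Empiric D.F. of Vector Chance Variables and a Law of the Iterated Logarithm," *Pacific Journal of Mathematics*, 11.

Munro, E. (2026): "Causal Inference under Interference through Designed Markets," arXiv:2504.07217.

Schwartz, J. and K. Song (2022): "The Law of Large Numbers for Large Stable Matchings," arXiv:2101.00399.

Sturm, J. F. (2000): "Error Bounds for Linear Matrix Inequalities," *SIAM Journal on Optimization*, 10.

Vijaykumar, S. (2021): "Stability and Efficiency of Random Serial Dictatorship," arXiv:2110.07024.

# Appendix

Unless noted, positive constants $c,C$ depend only on $S,K,\alpha$ and may change between lines. The recursion gives $F_j\le F_{j+1}\le2F_j$. For $V,S\ge2$, it follows that $F_{S+1}\ge F_S+F_{S-1}\ge\frac32F_S$.

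## A Proof of Theorem 1

Consider a ladder with schools and types $1,\dots,J$. Fix $z\in(0,1]$ and set

$$y_j=k_jz^{F_j},\qquad k_0=1,\quad k_1=\tfrac18,\quad k_j=\tfrac1{3j}\ \ (j\ge2).$$

Say that an applicant *passes* $j$ if $R_{v(j)}\le1-y_j$. Let $p_j$ be the probability, under uniform tie-breakers, of passing none of $1,\dots,j$. Let $G_j$ consist of the applicants who pass at least one of $1,\dots,j$ and who either

- have a type in $\{1,\dots,j\}$, or
- have type $j+1\le J$ and do not pass $j+1$.

**Lemma 1.**

*(a) $p_j\le k_jk_{j-1}z^{F_{j+1}}\le z^{F_{j+1}}/(4(j+1))$.*

*(b) If each ladder type has share $m$, then $G_J$ has share $Jm(1-p_J)$. For $j<J$, the share of $G_j$ is at least $jm+mz^{F_{j+1}}/(24(j+1))$.*

*(c) In a population or a sample, suppose the share of every $G_j$ exceeds the combined capacity of schools $1,\dots,j$. Then any clearing vector has $\xi_1<2-z/8$.*

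*Proof.* (a) The schools $l=\max(1,j-V+1),\dots,j$ use different tie-breakers, so $p_j\le\prod_l y_l$. The exponents sum to $F_{j+1}$, and every $k_l\le1$. Also $(j+1)k_jk_{j-1}\le1/4$.

(b) The first claim is immediate. For $j<J$, the share is $m[j(1-p_j)+y_{j+1}-p_{j+1}]$. Since $p_{j+1}\le y_jy_{j+1}\le k_jy_{j+1}$, this is at least

$$jm+mz^{F_{j+1}}\big[k_{j+1}(1-k_j)-jk_jk_{j-1}\big].$$

The bracket equals $1/48$ for $j=1$ and $11/216$ for $j=2$. For $j\ge3$ it is at least $\frac{8}{27(j+1)}-\frac1{9(j-1)}\ge\frac2{27(j+1)}$. Each value is at least $1/(24(j+1))$.

(c) Put $x_l=2-\xi_l$ and suppose $x_1\le y_1$. Let $j\le J$ be the largest index such that $x_l\le y_l$ for all $l\le j$. Every member of $G_j$ qualifies at one of $1,\dots,j$. Types $1,\dots,j$ list these schools ahead of all others. Members of type $j+1$ list only $j+1$ ahead of them, and fail there because $x_{j+1}>y_{j+1}$. So all of $G_j$ demands schools in $1,\dots,j$, contradicting (1). ∎

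To prove the theorem, take $J=S$ and $z^{F_{S+1}}=N^{-1/2}$, so that $z^{F_S}\ge N^{-1/3}$. For $j<S$, the population share of $G_j$ exceeds $jm$ by at least $N^{-1/3}/(48S^2)$. By Hoeffding's inequality, its sample share fails to exceed $jm$ with probability at most

$$\exp\big(-N^{1/3}/(1152S^4)\big)\le e^{-6S}.$$

The sample count of $G_S$ is binomial with success probability $(1-p_S)/2$, where $p_S\le N^{-1/2}/48$. Its Kullback–Leibler divergence from a fair binomial is at most $Np_S^2\le48^{-2}$. By Pinsker's inequality, the total variation distance is below $0.015$. A fair binomial exceeds $N/2$ with probability at least $1/2-N^{-1/2}$.

The hypothesis of Lemma 1(c) therefore holds in the sample with probability at least

$$\tfrac12-N^{-1/2}-0.015-Se^{-6S}\ge0.48.$$

Since $\hat\psi_1(1,T)=\hat\xi_1-1$, the theorem follows. ∎

## B Proof of Theorem 2

Call $\xi'$ *$\varepsilon$-clearing* if $d_s(\xi')\le q_s+\varepsilon$ for all $s$, and $d_s(\xi')\ge q_s-\varepsilon$ whenever $\xi'_s<K+1$. For a nonempty set of schools $A$, write $d_A$ and $q_A$ for sums over $A$, and $v(A)$ for the tie-breakers used in $A$. For $x\in[0,1]^S$, put

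$$\underline x_v=\min_{s\in A\cap S_v}x_s,\qquad \Pi_A(x)=\prod_{v\in v(A)}\underline x_v .$$

A maximum over an empty set is zero.

**Lemma 2.** *Suppose that for every nonempty $A$,*

$$\Pi_A(x)\le C_0\big(\varepsilon+\max_{s\notin A}x_s\big). \tag{3}$$

*Order the coordinates as $x_{(1)}\ge\dots\ge x_{(S)}$ and set $x_{(S+1)}=0$. For some $C_1\ge1$ depending only on $C_0$ and $S$,*

$$x_{(1)}^{F_j}\le C_1(x_{(j)}+\varepsilon),\qquad j=1,\dots,S+1. \tag{4}$$

*Proof.* We may assume $\varepsilon\le1$. The case $j=1$ is trivial. Suppose (4) holds up to $j$, and let $A$ index the $j$ largest coordinates. Then $\Pi_A(x)$ is a product of at most $V$ of them, taken at distinct schools. It is therefore at least $\prod_l x_{(l)}$, where $l$ runs from $\max(1,j-V+1)$ to $j$. Hence

$$x_{(1)}^{F_{j+1}}=\prod_l x_{(1)}^{F_l}\le C\prod_l(x_{(l)}+\varepsilon)\le C\big(\Pi_A(x)+2^V\varepsilon\big)\le C'(x_{(j+1)}+\varepsilon).\qquad∎$$

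**Lemma 3.** *Suppose Assumption 1 holds and $\xi$ is the unique clearing vector. If $\xi'$ is $\varepsilon$-clearing, both $(\xi-\xi')_+/K$ and $(\xi'-\xi)_+/K$ satisfy (3), with $C_0$ depending only on the market.*

*Proof.* Constants here may depend on the market. Let $\Gamma$ consist of $0$, $1$, and the fractional parts of the $\xi_s$. Fix $\eta>0$ smaller than every gap between distinct points of $\Gamma$.

Take $x=(\xi-\xi')_+/K$. We may assume $x_s>0$ on $A$, since otherwise $\Pi_A(x)=0$. Let $\xi^A$ equal $\xi'$ on $A$ and $\xi$ elsewhere. An applicant who demands a school in $A$ at $\xi'$ but not at $\xi^A$ has a position in $(\xi'_b,\xi_b]$ at some $b\notin A$. Also $d_A(\xi')\ge q_A-S\varepsilon$. Thus

$$q_A-d_A(\xi^A)\le S\varepsilon+C\max_{b\notin A}x_b .$$

It suffices to bound the left side below by $c\,\Pi_A(x)$. Lowering cutoffs within $A$ brings nobody into $A$, so this is immediate if $d_A(\xi)<q_A$. Assume, then, that $d_s(\xi)=q_s$ on $A$.

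*Step 1: lowering every cutoff in $A$ by $\eta$ moves a positive mass out of $A$.* Suppose not. Consider vectors $t\ge0$ supported on $A$ with $\sum_s t_s=\eta$. At each $\xi-t$, total demand for $A$ is $q_A$, and demand at each other school is unchanged. The continuous functions $e_s(t)=d_s(\xi-t)-q_s$, for $s\in A$, sum to zero. Moreover, $e_s(t)\ge0$ when $t_s=0$. By Brouwer's theorem, the map

$$t\mapsto\eta\,\frac{t+e(t)_+}{\eta+\sum_s e_s(t)_+}$$

has a fixed point, at which $t_s\sum_b(e_b)_+=\eta(e_s)_+$. If this sum were positive, $e_s$ would be positive wherever $t_s>0$ and nonnegative elsewhere, which is impossible. So $e=0$, and $\xi-t$ is a second clearing vector. This contradicts uniqueness.

*Step 2: smaller changes move a mass of order $\Pi_A(x)$.* The grid $\Gamma$ divides $(0,1]^V$ into boxes $\prod_v(g_v^-,g_v^+]$. On each box, each type's qualifications at $\xi$ are constant. Choose an applicant who leaves $A$ in Step 1, and fix her type and box. If she loses qualification at $s\in A$ in that step, the choice of $\eta$ forces $\xi_s-\rho_{\theta s}=g^+_{v(s)}$.

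Now take all applicants of her type and box with $R_v>g_v^+-\eta\underline x_v$ for every $v\in v(A)$. At $\xi$ they demand the same school as she does. At $\xi^A$ they have lost every qualification she lost, and their qualifications outside $A$ match hers. So they too leave $A$. Their mass is at least $\alpha^2\eta^V\Pi_A(x)$, as required.

For $x=(\xi'-\xi)_+/K$, the schools in $A$ are full at $\xi$, and the opening comparison becomes

$$d_A(\xi^A)-q_A\le S\varepsilon+C\max_{b\notin A}x_b.$$

Step 1, with $e_s(t)=q_s-d_s(\xi+t)$, shows that raising the cutoffs in $A$ by $\eta$ brings a positive mass into $A$. Any qualification that an entrant gains has threshold $g^-_{v(s)}$. Applicants of her type and box with $R_v\le g_v^-+\eta\underline x_v$ for all $v\in v(A)$ therefore enter at $\xi^A$. This gives the same bound. ∎

Kiefer (1961) shows that the empirical distribution function $\hat H$ of $n$ independent draws from $H$ on $\mathbb R^V$ satisfies $P(\sqrt n\sup|\hat H-H|>t)\le C_Ve^{-t^2}$. For each of the at most $1/\alpha$ types, the tie-breaker values that demand a given school form a box. Writing $d^\circ=E_N\hat d$, we obtain

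$$E_N\sup_{s,\xi}|\hat d_s-d_s^\circ|^2\le C/N,\qquad E\sup_{s,\xi}|\hat d_s-d_s|^2\le C/N, \tag{5}$$

where the second bound also uses the variance of sampled type shares.

The vector $\hat\xi$ is $\varepsilon$-clearing with $\varepsilon=1/N+\sup|\hat d-d|$. Lemma 3, and Lemma 2 with $j=S+1$, give $\|\hat\xi-\xi\|\le C\varepsilon^{1/F_{S+1}}$. Theorem 2 follows from (5), Jensen's inequality, and (2). ∎

## C Proof of Theorem 3 and Its Consequences

### C.1 Upper Bounds

**Lemma 4.** *Under Assumptions 1–2, take any $\xi,\xi'$ and set $x=(\xi-\xi')_+/K$. If $x_s>0$ on $A$, then*

$$d_A(\xi)-d_A(\xi')\ge\alpha^2\,\Pi_A(x)-SK\alpha^{-1}\max_{b\notin A}x_b. \tag{6}$$

*If both vectors are $\varepsilon$-clearing, (3) holds with $C_0$ depending only on $S,K,\alpha$. In particular, clearing cutoffs are unique.*

*Proof.* Anyone who enters $A$ in the move from $\xi$ to $\xi'$ has lost a preferred school outside $A$. The last term in (6) bounds the mass of these applicants.

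To find applicants who leave, let $h_v$ and $h_v'$ be the largest cutoffs in $A\cap S_v$ under $\xi$ and $\xi'$. Then $h_v-h_v'\ge\underline x_v$. Fix $u\in v(A)$ and a school $s$ attaining $h_u$. Among the types that Assumption 2 provides for $s$, take the applicants whose position at $s$ lies in $(h_u',h_u]$ and who have $R_v>1-\underline x_v$ for every other $v\in v(A)$. Summing over priority levels, their mass is at least $\alpha^2\Pi_A(x)$.

At $\xi$ they demand $s$. At schools in $A\cap S_u$, their positions are at least their position at $s$, and so exceed $h_u'$. At schools in $A\cap S_v$ with $v\ne u$, their positions exceed $K+1-\underline x_v\ge h_v'$. So at $\xi'$ they qualify nowhere in $A$. This proves (6).

For $\varepsilon$-clearing vectors, the left side of (6) is at most $2S\varepsilon$, which gives (3). Uniqueness follows from Lemma 2 with $\varepsilon=0$. ∎

Using Lemma 4 in place of Lemma 3 in the proof of Theorem 2 gives the first upper bound of Theorem 3.

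For the second, put $r_N=N^{-1/(2F_S)}$. Condition on sampled types whose shares are all at least $\alpha/2$. The excluded event has probability $O(1/N)$. Then $d^\circ$ is the demand of a large market satisfying Assumptions 1–2 with $\alpha/2$. Let $\xi^\circ$ clear that market at capacities $q^N$.

**Lemma 5.** *$E_N\|\hat\xi-\xi^\circ\|\le Cr_N$.*

*Proof.* It suffices to show that, for $z\in(0,1]$,

$$P_N(\|\hat\xi-\xi^\circ\|>Kz)\le C/(Nz^{2F_S}), \tag{7}$$

and then integrate over $z$. The vector $\hat\xi$ is $\varepsilon$-clearing for $d^\circ$, with $\varepsilon=\sup|\hat d-d^\circ|$. Let $\kappa=1/(2C_1)$, with $C_1$ from Lemmas 2 and 4. By (5), the probability that $\varepsilon>\kappa z^{F_S}$ obeys the bound in (7).

Otherwise, suppose some cutoff differs from $\xi^\circ$ by more than $Kz$. By (4), every cutoff differs in the same direction, the $j$th largest difference being at least $\kappa z^{F_j}$. So $\hat\xi\le\xi^\circ-y$ or $\hat\xi\ge\xi^\circ+y$, where $y$ is one of at most $S!$ rearrangements of $(\kappa z^{F_1},\dots,\kappa z^{F_S})$. Fix $y$. Any product of at most $V$ of its entries, at distinct schools, is at least $cz^{F_{S+1}}\ge cz^{2F_S}$.

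The unassigned share $\hat d_0$ is nonincreasing in cutoffs. In the first case, put $(\xi^-,\xi^+)=(\xi^\circ-y,\xi^\circ)$. Every school fills in the sample, so

$$\hat d_0(\xi^-)\le\hat d_0(\hat\xi)=1-\textstyle\sum_s q_s^N\le d_0^\circ(\xi^+).$$

In the second, put $(\xi^-,\xi^+)=(\xi^\circ,\xi^\circ+y)$. Every school fills at $\xi^\circ$, so

$$\hat d_0(\xi^+)\ge\hat d_0(\hat\xi)\ge1-\textstyle\sum_s q_s^N=d_0^\circ(\xi^-).$$

Either way, $\hat d_0$ at a nonrandom point deviates from its mean by at least $\Delta=d_0^\circ(\xi^-)-d_0^\circ(\xi^+)$. Applying (6) to the set of all schools gives $\Delta\ge cz^{2F_S}$.

Let $u^\pm$ be the probability that a given type $\theta$ is unassigned at $\xi^\pm$. Put $\Delta_\theta=u^--u^+$, which lies in $[0,2\Delta/\alpha]$. By Chebyshev's inequality, (7) follows if every type satisfies

$$u^\pm(1-u^\pm)\le C\Delta^2/z^{2F_S}. \tag{8}$$

If $u^+=0$ or $u^-=1$, the left side is at most $\Delta_\theta$. Then (8) follows from $\Delta\ge cz^{2F_S}$.

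Otherwise, write the type's unassigned regions as $\prod_v(1-\ell_v^\pm,1]$. Here $1-\ell_v^\pm$ is the maximum of $\xi_s^\pm-\rho_{\theta s}$ over listed $s\in S_v$, truncated to $[0,1]$. Every $\ell_v^+$ is positive, and $I=\{v:\ell_v^-<1\}$ is nonempty. For $v\in I$ neither maximum is truncated, so $\ell_v^--\ell_v^+\ge\underline y_v=\min_{s\in S_v}y_s$. With $W=\prod_{v\in I}\ell_v^-$,

$$u^-\le W/\alpha,\qquad \Delta_\theta\ge\alpha W\,\underline y_v/\ell_v^-\quad(v\in I).$$

If $|I|=1$, then $\Delta_\theta\ge cz^{F_S}$ and (8) holds. If $|I|\ge2$, multiply the last inequality for two members of $I$. Since every ratio $\underline y_v/\ell_v^-$ is at most one,

$$\Delta_\theta^2\ge\alpha^2W^2\prod_{v\in I}\frac{\underline y_v}{\ell_v^-}=\alpha^2W\prod_{v\in I}\underline y_v\ge c\,u^-z^{2F_S}.$$

This again gives (8). ∎

Call an applicant *disturbed* if one of her positions lies in the closed interval between $\hat\xi_s$ and $\xi_s^\circ$. By Lemma 5, the density bound, and Kiefer's inequality, the expected disturbed fraction of each type is at most $Cr_N$. Applicants of a type are exchangeable, so each is disturbed with probability at most $Cr_N$.

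An undisturbed applicant has the assignment and limiting statuses that she would have at $\xi^\circ$. At these fixed cutoffs, statuses are independent of lottery numbers, and the assignment probability given statuses $T$ is $\Psi_s(\theta,T;\xi^\circ)$. Letting $w^\circ(\theta,T)$ be the probability of $T$ at $\xi^\circ$, we get

$$|w_N-w^\circ|\le Cr_N,\qquad w_N\,|\psi_{Ns}-\Psi_s(\,\cdot\,;\xi^\circ)|\le Cr_N. \tag{9}$$

Lemma 5, (2), and (9) give the second upper bound. ∎

### C.2 Lower Bounds

These use Le Cam's two-point method. If the likelihood ratio $L=dP_1/dP_0$ has $E_0L^2\le B$, the Cauchy–Schwarz inequality gives

$$P_0(\mathcal E)\ge P_1(\mathcal E)^2/B\quad\text{for every event }\mathcal E. \tag{10}$$

Suppose a target differs by $g$ under the two laws. Apply (10) to the event that an estimator is closer to the $P_1$ value. Under at least one law, the estimator errs by $g/2$ or more with probability at least $1/(4B)$.

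**The large-market score.** Let $P_0$ be the ladder market, and put $\nu=N^{-1/2}$. Under $P_1$, each ladder type has share $m(1+\nu)$, type 0 has share $(1-\nu)/2$, and capacities are unchanged. Then $E_0L^2=(1+\nu^2)^N\le e$.

Take $z^{F_{S+1}}=\nu$. Under $P_1$, the share of $G_S$ is at least $\frac12(1+\nu)(1-\nu/48)>\frac12$. The other $G_j$ exceed capacity by Lemma 1(b). So $\psi_1(1,T)<1-z/8$ under $P_1$, while it equals 1 under $P_0$. This proves the first lower bound.

**The finite-market score.** Let $J=S-1$, $m=1/(2S)$, and $\gamma=m/48$. Build a ladder on schools $1,\dots,J$, with types of share $m$ that list only those schools. School $S$ uses tie-breaker 2, which is screened. Add two types of share $\gamma$ each:

- Type I lists $S$ and then $1,\dots,J$.
- Type II lists only $S$.

Everyone else lists nothing. Capacities are $q_S=\gamma$, $q_1=m+\gamma/2$, and $m$ elsewhere.

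Under $P_0$ all tie-breakers are independent and uniform. The tie-breaker cutoff is $1/2$ at $S$ and 1 elsewhere, so AANP's assumptions hold. Under $P_1$, the only change is that $R_2$ has density $1+\nu(2r-1)$ for type I and $1-\nu(2r-1)$ for type II. Here $\nu=H/\sqrt N$, with $H$ a large constant chosen below. Both markets belong to $\mathcal M$ for large $N$. The constants $c,C$ and those in $O(\cdot)$ do not depend on $H$, and $N$ is taken large given $H$.

Types have the same distribution under both laws. Condition on sampled types whose shares are all within $2N^{-1/2}$ of their means. By Markov's inequality, this event has probability at least $3/4$. Pooling types I and II gives a uniform $R_2$ under either law, so in both cases $\xi_S^\circ=3/2+O(N^{-1/2})$.

Under $P_0$, the vector $\xi^\circ$ is $O(N^{-1/2})$-clearing for the population. Its difference from the population cutoff at school $S$ is also $O(N^{-1/2})$. Lemma 4 and (4) with $j=S$ give

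$$2-\xi_1^\circ\le Cr_N\quad\text{under }P_0. \tag{11}$$

Under $P_1$, the mass of type I applicants failing at $\xi_S^\circ$ is $\gamma/2+\gamma\nu/4+O(N^{-1/2})$. Add to each $G_j$ those among them who pass one of $1,\dots,j$. The proof of Lemma 1(c) still applies. Their density is at most 2, so those who pass none have mass at most $2\gamma p_j+O(N^{-1/2})$.

Take $z^{F_S}=\gamma\nu$. By Lemma 1(a) and (b), the share of $G_j$ in the market $d^\circ$ exceeds the capacity of $1,\dots,j$ by at least

$$\frac{mz^{F_{j+1}}}{j+1}\Big(\frac1{24}-\frac1{96}\Big)-O(N^{-1/2})\ \ge\ \frac{m\gamma\nu}{32S}-O(N^{-1/2})\qquad(j<J),$$

and by at least

$$\frac{\gamma\nu}4-(Jm+2\gamma)p_J-O(N^{-1/2})\ \ge\ \frac{\gamma\nu}8-O(N^{-1/2})\qquad(j=J).$$

These are positive for large $H$. Hence

$$2-\xi_1^\circ>\tfrac18(\gamma H)^{1/F_S}r_N\quad\text{under }P_1. \tag{12}$$

Let $T^{\mathsf a}$ have status $\mathsf a$ at every screened school listed by type 1. Under either law, $\xi^\circ$ tends to the $P_0$ population cutoffs, by Lemmas 2 and 4. So (9) gives $w_N(1,T^{\mathsf a})\ge1/2$ and

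$$|\psi_{N1}(1,T^{\mathsf a})-(\xi_1^\circ-1)|\le Cr_N.$$

By (11) and (12), a large fixed $H$ separates the two values of this score by at least $r_N$. Conditional on types, $E_0L^2\le(1+\nu^2/3)^N\le e^{H^2}$. The two-point argument bounds the sum of the two conditional risks below by a constant multiple of $r_N$. Averaging over types completes the proof of Theorem 3. ∎

### C.3 Proof of Proposition 1

Use the last market $P_0$ and the same conditioning event. By Lemma 5 and Markov's inequality, under either law $\hat\psi_1(1,T)=\hat\xi_1-1$ lies within $Cr_N$ of that law's $\xi_1^\circ-1$ with probability at least $1/2$. For large $H$, (11) and (12) put these two intervals at least $2r_N$ apart. By (10), each has conditional probability at least $e^{-H^2}/4$ under $P_0$. Any function of the types is at distance at least $r_N$ from one of them. ∎

### C.4 Proof of Corollary 1

Use the two markets from the large-market lower bound, with all tie-breakers lotteries. In both, move a population share $1/4$ from type 0 to a type that lists only a new school of capacity $1/8$. Treatment is attendance at school 1 or the new school, so $E[\psi_A(1-\psi_A)]\ge1/16$. Let the outcome be 1 for treated type 1 applicants and 0 otherwise. Outcomes add no information to types and tie-breakers, and $E_0L^2=(1+\frac32\nu^2)^N\le e^{3/2}$.

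Under $P_0$, type 1 has score 1, so $\beta=0$. Under $P_1$, its score is $1-x_1$ with $x_1>z/8$. School 1 is full, so $1-x_1\ge m$. Since the denominator of $\beta$ is at most $1/4$,

$$\beta\ge4m\,x_1(1-x_1)\ge m^2z/2,\qquad z=N^{-1/(2F_{S+1})}.$$

The two-point argument finishes the proof. ∎
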